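# Horizon Descent: The Fastest Neurons Decide Whether Sign-Diverse Plasticity Learns

Claude

*Autonomous unpublished manuscript*

## Abstract

Plasticity rules differ between cell types in both speed and sign, so some neurons may move all of their synapses *up* the gradient of the loss. We show that the number of such neurons does not determine whether a network learns. We study two-layer linear networks with scalar output in which each hidden neuron has its own input and readout learning rates, of either sign. We call their product the neuron's speed. Suppose that the inputs are moderately correlated and that the top speed is shared by at least as many neurons as there are inputs. Then the network learns from almost every initialization if and only if its fastest neurons descend the gradient. A single fastest neuron with a dominant readout weight already overcomes any number of slower ascending neurons, and the transient error is only polynomial in their number. The proof rests on a new Lyapunov function. What decreases is a *horizon*: how far ahead the network must look to overshoot its teacher in every direction. The same construction gives a sharp threshold in nonlinear excitatory-inhibitory networks with quadratic activation. Learning can therefore be guaranteed without agreement on the sign of plasticity, and without a correct majority.

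## 1 Introduction

Gradient descent requires every synapse to know which way is downhill. Biological synapses have no evident means of agreeing on this. Rules for potentiation and depression vary between cell types (Abbott and Nelson, 2000), and Dale's law fixes the sign with which a neuron acts on its targets. Normative theories usually assume that the signs work out (Richards and Kording, 2023).

Ninou et al. (2025) dropped this assumption. In their *curl descent*, a subset of synapses follows the gradient with reversed sign. They computed when a random zero-error solution of a two-layer linear network is linearly stable. They also observed in simulations that networks with flipped readout synapses can learn when it is not. The global dynamics were left open, and with them the question behind their study: when can plasticity rules that oppose one another still optimize?

The hardest case is a neuron whose incoming and outgoing synapses are both reversed. It performs gradient ascent, and on its own it can blow up in finite time. When such neurons are in the majority, the loss can rise by orders of magnitude. Neither linearization nor a descent argument for the loss says what happens next.

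Here we give an exact criterion for arbitrary cell-specific learning rates. It involves only the fastest neurons.

**Contributions.**

- We prove global convergence whenever the fastest neurons descend and are not degenerate, whatever the number, signs and initial weights of the slower neurons (Theorem 1). The bounds have no explicit dependence on the input dimension.
- We prove the converse, including the case of ties (Theorem 2). This classifies the cell-specific rules that learn (Corollary 3).
- We identify the quantity that these dynamics minimize (Lemma 4). The same construction solves a nonlinear network obeying Dale's law (Theorem 5) and excludes bounded chaos with vector outputs (Proposition 6).
- We prove that one flipped synapse can shorten learning by a factor polynomial in the initialization scale (Proposition 7).

All proofs are in the appendices.

## 2 Sign diversity creates neurons that ascend the loss

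**Excitatory-inhibitory (E-I) networks.** Consider hidden neurons with input weights $z_i\in\mathbb R^M$, a centered quadratic activation, and fixed output signs $\sigma_i=+1$ (excitatory) or $\sigma_i=-1$ (inhibitory):
$$\hat y=\sum_i\sigma_i\big[(z_i\cdot x)^2-|z_i|^2\big],\qquad x\sim\mathcal N(0,\mathbb I).$$
Let the target be $y=x^\top Sx-\operatorname{Tr}S$, and put $A=S-\sum_i\sigma_iz_iz_i^\top$. The loss is $\mathcal L=\frac12\langle(y-\hat y)^2\rangle=\|A\|_F^2$. Suppose that all neurons use the same three-factor Hebbian rule, with rates $\omega_i$ and no regard to $\sigma_i$:
$$\dot z_i=\tfrac{\omega_i}{2}\big\langle(y-\hat y)\,(z_i\cdot x)\,x\big\rangle=\omega_iAz_i=-\tfrac{\sigma_i\omega_i}{4}\nabla_{z_i}\mathcal L. \tag{1}$$
With positive rates, every inhibitory neuron ascends the loss.

**Cell-specific feedback.** The same happens to any neuron that receives the error signal with inverted sign. If only one of its two layers of synapses is inverted, its weights rotate instead. The next model includes all of these cases.

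## 3 Cell-specific curl descent in a student-teacher framework

The student has $M$ inputs, $N$ hidden neurons and one output. Neuron $i$ has input weights $u_i\in\mathbb R^M$ and readout weight $a_i\in\mathbb R$. The network computes $w\cdot x$, where $w=\sum_ia_iu_i$. The teacher computes $s\cdot x$. With residual $r=s-w$ and input covariance $\Sigma\succ0$, the loss is $\mathcal L=\frac12r^\top\Sigma r$.

**Learning rule.** Each neuron has its own real rates $c_i$ and $d_i$:
$$\dot u_i=c_i\,a_i\,e,\qquad \dot a_i=d_i\,(u_i\cdot e),\qquad e=\Sigma r. \tag{2}$$
Gradient flow is $c_i=d_i=1$. The readout flips of Ninou et al. are $c_i=1$, $d_i=\pm1$.

We call a neuron *descending* if $c_i,d_i>0$, *ascending* if $c_i,d_i<0$, and *rotating* if $c_id_i<0$. Its *speed* is $\lambda_i=c_id_i$. We write $F$ for the set of *fastest* neurons, those with the largest $\lambda_i$.

**Teaching signals.** Our convergence theorem does not need $e$ to be a gradient. It allows any signal $e(t,w)$, continuous and locally Lipschitz in $w$, such that
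$$e\cdot r\ge\gamma\,|e||r|,\qquad \mu^{-1}|r|\le|e|\le\mu|r|,\qquad\text{for constants }\gamma>\tfrac13,\ \mu\ge1. \tag{3}$$
The signal may thus be misdirected by up to about $70^\circ$, in a way that varies over time. For $e=\Sigma r$, Kantorovich's inequality gives $\gamma=2\sqrt\chi/(1+\chi)$, where $\chi$ is the condition number of $\Sigma$. Hence (3) holds whenever $\chi<17+12\sqrt2\approx33.97$.

## 4 Analytical results

### 4.1 Toy example: one neuron against many

Take $M=1$, $\Sigma=1$ and $s>0$. Let one neuron have $c=d=1$, and let $N-1\ge2$ neurons have $c=d=-\beta<0$. Start all of them at $u_i=0$, $a_i=1$. In terms of $\tau=\int_0^te\,dt'$,
$$w=\tfrac12\sinh2\tau-\tfrac{N-1}2\sinh2\beta\tau,\qquad\dot\tau=s-w.$$
If $\beta\ge1$, the weights blow up in finite time. If $\beta<1$, the first term eventually wins and $w\to s$, for every $N$. On the way, for large $N$, the error climbs to order $N^{1/(1-\beta)}$. The ascending neurons enlarge the error, but the error makes the faster neuron grow faster still.

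This calculation is special to one input. For $M\ge2$, errors in different directions act on a neuron through noncommuting matrices, so its weights depend on the whole path of $e$. There is then no variable $\tau$, and no evident reason for a faster neuron to outgrow a slower one.

### 4.2 General networks

When the fastest neurons are descending, define their *margin* $g$ and the *size* $\Lambda$ of the network, both at time $0$:
$$g=\min_{|\xi|=1}\sum_{i\in F}\big(\sqrt{c_i}\,a_i+\sqrt{d_i}\,u_i\cdot\xi\big)^2,\qquad
\Lambda=|s|+\sum_{i=1}^N\big(|c_i|a_i^2+|d_i||u_i|^2+|a_i||u_i|\big).$$
Always $g\le2\Lambda$. The margin is positive in two natural cases.

- One fastest neuron has $c_ia_i^2>d_i|u_i|^2$.
- There are at least $M$ fastest neurons and the initialization is generic. Indeed, $g=0$ confines $(a_i)_{i\in F}$ to a linear image of an $(M-1)$-dimensional sphere, which is a null set.

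**Theorem 1 (Fast descending neurons guarantee learning).** *Assume (3). Suppose that every fastest neuron is descending and that $g>0$. Then the solution of (2) exists for all $t\ge0$, $w(t)\to s$, and*
$$\sup_{t\ge0}|r(t)|+\int_0^\infty|r(t)|^2\,dt\le C\Lambda\,(2\Lambda/g)^p.$$
*The constants $C$ and $p$ depend only on $\gamma$, $\mu$ and the set of values taken by the speeds. The weights remain bounded if all rates are nonzero and no descending neuron has the same speed as an ascending one.*

Nothing is assumed about the slower neurons, and the gap between speeds may be arbitrarily small. For a fixed set of speeds, a fixed margin and neurons of bounded initial size, the bound is polynomial in $N$. The toy example shows that polynomial growth is unavoidable: there, $p\ge\beta/(1-\beta)$.

**Theorem 2 (No other rule is safe).** *Let $e=\Sigma r$ with any $\Sigma\succ0$. Let $s\ne0$, and let all rates be nonzero.*

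1. *If some fastest neuron is ascending, the weights blow up in finite time from a nonempty open set of initializations.*
2. *If the fastest neurons are rotating, then $|r(t)|\ge|s|/2$ for all $t$, from every sufficiently small initialization.*

**Corollary 3 (Classification).** *Let $e=\Sigma r$ with $\chi<17+12\sqrt2$. Let $s\neq0$, let all rates be nonzero, and let $|F|\ge M$. Then $w(t)\to s$ from Lebesgue-almost every initialization if and only if every fastest neuron is descending.*

For example, $M$ descending neurons prevail over any number of ascending neurons that are 1% slower. At equal speed, a single ascending neuron makes an open set of initializations diverge.

**What the dynamics minimize.** Take the current weights and imagine running (2) with the teaching signal clamped to a unit vector $\xi$. Let $w^\xi(\tau)$ be the resulting predictor. Its discounted overshoot of the teacher is
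$$\Phi(\kappa,\xi)=\frac2\kappa\int_0^\infty \exp(-2\tau/\kappa)\;\xi\cdot\big(w^\xi(\tau)-s\big)\,d\tau,\qquad \kappa>0,\quad \kappa^2\max_i\lambda_i<1.$$
Under the clamp, $h_i=a_i\,u_i\cdot\xi$ satisfies $h_i''=4\lambda_ih_i$. Therefore
$$\Phi(\kappa,\xi)=-\xi\cdot s+\sum_i\frac{a_i\,u_i\cdot\xi+\frac\kappa2\big(c_ia_i^2+d_i(u_i\cdot\xi)^2\big)}{1-\kappa^2\lambda_i}. \tag{4}$$
Define the *horizon* $\kappa_*$ as the infimum of those $\kappa$ for which $\Phi(\kappa,\xi)>0$ in every direction $\xi$. Such $\kappa$ exist under the hypotheses of Theorem 1, because the fastest neurons dominate (4) near its first pole.

**Lemma 4 (Horizon descent).** *Assume (3), and let $\xi$ minimize $\Phi(\kappa,\cdot)$ on the unit sphere. Then*
$$\kappa\,\partial_t\Phi\ \ge\ 2(\xi\cdot e)\,\Phi+\tfrac{3\gamma-1}{2}\,|e||r|. \tag{5}$$

While $r\ne0$, the minimum of $\Phi(\kappa,\cdot)$ therefore cannot fall to zero from above. Thus **the horizon never increases**, even while the loss is rising. The learning rates do not appear in (5).

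The proof of Theorem 1 makes this quantitative. The horizon cannot go below zero, which bounds the total error relative to the current size of the network. A second identity shows that the network cannot grow without spending that budget.

### 4.3 Nonlinear networks and vector outputs

A matrix version of (4) applies to the E-I network of Section 2. There, $\mathcal G(\kappa)=\sum_i\sigma_iz_iz_i^\top/(1-\kappa\omega_i)-S$ obeys
$$\kappa\,\dot{\mathcal G}=A\mathcal G+\mathcal GA+2A^2, \tag{6}$$
whose last term is positive semidefinite.

**Theorem 5 (Threshold under Dale's law).** *Consider (1) with $S\succ0$.*

1. *Suppose that every excitatory rate is positive and exceeds every inhibitory rate. Suppose that the fastest excitatory neurons initially span $\mathbb R^M$. Then the weights converge and $\mathcal L\to0$ exponentially.*
2. *Suppose instead that, for some $\beta>0$, all excitatory rates are at most $\beta$ and all inhibitory rates are at least $\beta$. Then the weights blow up in finite time whenever the largest eigenvalue of $A(0)$ exceeds $\|S\|$.*

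Consider at least $M$ excitatory neurons of rate $\omega_E>0$ and any positive number of inhibitory neurons of rate $\omega_I$. This network learns from almost every initialization exactly when $\omega_E>\omega_I$.

Next, give the linear network $K$ outputs, readout vectors $v_i\in\mathbb R^K$, a teacher $S\in\mathbb R^{K\times M}$ and white inputs. The rule becomes $\dot u_i=c_iE^\top v_i$, $\dot v_i=d_iEu_i$, with $E=S-\sum_iv_iu_i^\top$.

**Proposition 6 (No bounded chaos).** *Suppose that the fastest neurons are descending, and that their vectors $(\sqrt{d_i}\,u_i,\sqrt{c_i}\,v_i)$ initially span $\mathbb R^{M+K}$. Then either the weights are unbounded, or $E\to0$ and $\int_0^\infty\|E\|_F^2\,dt<\infty$.*

### 4.4 Faster convergence from one flipped synapse

Ninou et al. observed that one flipped readout synapse accelerates contracting tanh networks. We prove such an effect in the linear model.

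Take $\Sigma=\mathbb I$, $M>N$ and $c_i=1$. We compare gradient flow with the rule $d_1=-1$, $d_2=\dots=d_N=1$. Let $U$ be the matrix with rows $u_i$. Start both rules from $\rho\,(U_0,a_0)$, where $\rho$ is a large scale and
$$\lambda_{\min}(U_0U_0^\top)>|a_0|^2+\tfrac12|u_{0,1}|^2. \tag{7}$$
Here $u_{0,1}$ is the first row of $U_0$. Condition (7) holds, for instance, if the rows are nearly orthonormal and $|a_0|^2\le0.4$.

**Proposition 7.** *Let $s$ lie at distance $s_\perp>0$ from the row space of $U_0$, and fix $0<\varepsilon<s_\perp/2$. Let $T$ be the time after which $|r|\le\varepsilon$. For almost every $(U_0,a_0)$ satisfying (7), as $\rho\to\infty$,*
$$T_{\rm gradient}=\Omega(\rho^2),\qquad T_{\rm curl}=O(\rho^{-2}\log\rho).$$

Gradient flow cancels its large initial output by shrinking the readout, which then slows the hidden layer. The flipped neuron instead moves its input norm into its readout weight.

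## 5 Related work

**Curl descent.** The closest work is Ninou et al. (2025), who introduced sign-flipped gradients in this setting. Their analysis of large networks is local. It finds that a random solution is unstable once more than half of the readout is flipped. Their readout flips produce rotating neurons, which stay bounded by themselves. The main difficulty here comes from ascending neurons, which do not.

**Convergence of linear networks.** Global results for gradient flow combine descent of the loss with conservation laws (Saxe et al., 2014; Du et al., 2018; Min et al., 2021). Zhang and Peyré (2026) prove exponential convergence whenever a conserved "support gap" is positive. Their theorem allows vector outputs and any input conditioning, and it is stronger than ours for plain gradient flow. Our margin condition plays the role of theirs, but it is imposed only on the fastest neurons. With ascending neurons the loss is not monotone, so these arguments do not apply.

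**Other non-gradient rules.** Feedback alignment (Lillicrap et al., 2016) has convergence proofs in linear networks (Baldi et al., 2018). Shoji et al. (2024) rewrite a broad class of effective rules as natural gradient descent. No Riemannian metric makes the rules studied here a descent on $\mathcal L$, since the loss can rise by an arbitrary factor before it falls.

**Descent-ascent dynamics.** Two-timescale methods typically rely on a concave, much faster maximizing player (Lin et al., 2020). Lipshutz and Lipshutz (2026) prove global stability, at one ratio of timescales, for a Hebbian/anti-Hebbian network derived from a min-max objective. Our ascending neurons serve no such objective, and their maximization problem is unbounded. Here the minimizing neurons must be faster, and any strict advantage suffices.

**Spectral parameters.** Packaging a system into a rational matrix function of an auxiliary parameter is a standard device for integrable systems (Lax, 1968; Moser, 1975; Gaudin, 1976). Studying the zeros of its quadratic form recalls Duffin (1955). We borrow both ideas. To our knowledge, the dissipative identities (5) and (6), and their use for learning, are new.

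## 6 Discussion

In the models studied here, a circuit need not correct the sign of every synapse, or even of most. It is enough that the most plastic cell type has the right sign. The other types can enlarge the transient error but cannot prevent learning. This suggests that experiments should compare the *rates* of opposing forms of plasticity as well as their prevalence. It also shows that a large rise in error is compatible with guaranteed convergence.

Several questions remain open.

- Theorem 1 needs a positive margin and a scalar output. With vector outputs we have not excluded unbounded trajectories.
- We do not know whether the bound on $\chi$ can be removed.
- Theorem 1 gives an integrable loss, but it does not assert exponential decay or convergence of individual weights.
- Our signs are attached to hidden neurons. The hidden-layer flips of Ninou et al. are attached to inputs and fall outside rule (2), as does the weight renormalization in their simulations.
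- We treat neither deeper networks, nor activations other than linear and quadratic, nor finite steps.

## References

Abbott, L. F. and Nelson, S. B. (2000). Synaptic plasticity: taming the beast. *Nature Neuroscience* 3.

Baldi, P., Sadowski, P. and Lu, Z. (2018). Learning in the machine: random backpropagation and the deep learning channel. *Artificial Intelligence* 260.

Du, S. S., Hu, W. and Lee, J. D. (2018). Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*.

Duffin, R. J. (1955). A minimax theory for overdamped networks. *J. Rational Mech. Anal.* 4.

Gaudin, M. (1976). Diagonalisation d'une classe d'hamiltoniens de spin. *J. Physique* 37.

Lax, P. D. (1968). Integrals of nonlinear equations of evolution and solitary waves. *Comm. Pure Appl. Math.* 21.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I. and Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Math. Programming* 176.

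Lillicrap, T. P., Cownden, D., Tweed, D. B. and Akerman, C. J. (2016). Random synaptic feedback weights support error backpropagation for deep learning. *Nature Communications* 7.

Lin, T., Jin, C. and Jordan, M. I. (2020). On gradient descent ascent for nonconvex-concave minimax problems. *ICML*.

Lipshutz, D. and Lipshutz, R. J. (2026). Global stability of a Hebbian/anti-Hebbian network for principal subspace learning. arXiv:2601.13170.

Min, H., Tarmoun, S., Vidal, R. and Mallada, E. (2021). On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. *ICML*.

Moser, J. (1975). Finitely many mass points on the line under the influence of an exponential potential. *Lecture Notes in Physics* 38.

Ninou, H., Kadmon, J. and Cayco-Gajic, N. A. (2025). Curl descent: non-gradient learning dynamics with sign-diverse plasticity. *NeurIPS*. arXiv:2510.02765.

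Richards, B. A. and Kording, K. P. (2023). The study of plasticity has always been about gradients. *J. Physiology* 601.

Saxe, A. M., McClelland, J. L. and Ganguli, S. (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*.

Shoji, L., Suzuki, K. and Kozachkov, L. (2024). Is all learning (natural) gradient descent? arXiv:2409.16422.

Shub, M. (1987). *Global Stability of Dynamical Systems*. Springer.

Zhang, S. and Peyré, G. (2026). Global exponential convergence of two-layer linear network training. arXiv:2610.09356.

## A Learning when the fastest neurons descend

### A.1 The horizon identity (Lemma 4)

Define
$$Y=\sum_i\frac{a_iu_i}{1-\kappa^2\lambda_i}-s,\qquad P=\kappa\sum_i\frac{d_i\,u_iu_i^\top}{1-\kappa^2\lambda_i},\qquad R=\kappa\sum_i\frac{c_i\,a_i^2}{1-\kappa^2\lambda_i}.$$
Then $\Phi=\xi\cdot Y+\frac12(\xi^\top P\xi+R)$, and $Y=-r$ at $\kappa=0$. Observe that
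$$\sum_i\frac{\kappa^2\lambda_i}{1-\kappa^2\lambda_i}\,a_iu_i=Y+r.$$
Differentiating along (2) at fixed $\kappa$ therefore gives a closed system:
$$\kappa\dot Y=(P+R\,\mathbb I)e,\qquad\kappa\dot P=e(Y+r)^\top+(Y+r)e^\top,\qquad\kappa\dot R=2e\cdot(Y+r). \tag{8}$$

*Proof of Lemma 4.* For a fixed unit vector $\xi$, (8) gives
$$\kappa\,\partial_t\Phi=e\cdot(Y+P\xi)+(\xi\cdot e)(R+\xi\cdot Y)+(\xi\cdot e)(\xi\cdot r)+e\cdot r.$$
At a minimizer on the sphere, $Y+P\xi=(\xi\cdot Y+\xi^\top P\xi)\,\xi$. The first two terms then add up to $2(\xi\cdot e)\Phi$.

The eigenvalues of $\frac12(er^\top+re^\top)$ are at least $\frac12(e\cdot r-|e||r|)$. The last two terms are therefore at least $\frac32e\cdot r-\frac12|e||r|$. Now apply (3). $\square$

### A.2 Setup for Theorem 1

Divide all rates by $\sqrt{\max_i\lambda_i}$ and multiply $e$ by the same number. This leaves the dynamics unchanged and alters $\mu$, $g$ and $\Lambda$ by bounded factors. We may thus assume that the top speed is $1$.

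Below, $C$ denotes constants that depend only on $\gamma$, $\mu$ and the set of speeds. Put $\delta=(3\gamma-1)/2>0$, and let $[0,t_{\max})$ be the maximal interval of existence. If $r$ ever vanishes, the solution is constant by uniqueness. We therefore assume that $r\ne0$ throughout.

Let $\pi(\kappa)=\prod_\ell(1-\kappa^2\ell)$, where $\ell$ runs over the $n$ distinct speeds. On $[0,1]$ we have $\pi(\kappa)\ge(1-\kappa)/C$. The functions
$$\tilde Y=\pi Y,\qquad\tilde P=\pi P,\qquad\tilde R=\pi R$$
are polynomials in $\kappa$ of degree at most $2n$. The first is even, and the other two are odd.

Let $\nu(t)$ be the Euclidean norm of the list of all their coefficients, using the Frobenius norm for matrices. For $\kappa\in[0,1]$ and $|\xi|=1$,
$$|r|\le\nu,\qquad\|\tilde P/\kappa\|_F+|\tilde R/\kappa|\le C\nu,\qquad|\partial_\kappa(\pi\Phi)|\le C_1\nu,\qquad\nu(0)\le C\Lambda. \tag{9}$$

### A.3 The horizon bounds the relative error

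Define $J(t)=\int_0^t|e||r|/\nu\;dt'$. We claim that
$$J(t)\le C\log(C\Lambda/g)\qquad\text{for all }t<t_{\max}. \tag{10}$$

*Proof.* At $\kappa=1$, only the fastest neurons contribute to $\pi\Phi$. They have $c_id_i=1$, so at time $0$,
$$(\pi\Phi)(1,\xi)=\frac12\prod_{\ell\ne1}(1-\ell)\sum_{i\in F}\big(\sqrt{c_i}\,a_i+\sqrt{d_i}\,u_i\cdot\xi\big)^2\ge g/C.$$
By (9), there is a constant $C_2\ge4$ such that $\Phi(\kappa_0,\cdot)>0$ at time $0$, where $\kappa_0=1-g/(C_2\Lambda)\in[\frac12,1)$.

Define a decreasing barrier $k(t)$, for as long as it stays positive, by
$$\int_{k(t)}^{\kappa_0}\frac{\kappa\,d\kappa}{\pi(\kappa)}=\frac{\delta}{2C_1}J(t),\qquad\text{so that}\qquad\dot k=-\frac{\delta\,\pi(k)\,|e||r|}{2C_1k\,\nu}.$$

We show that $\Phi(k(t),\cdot)>0$ at each such time $t$. Otherwise there is a first time $t_1$ at which its minimum is zero, attained at some $\xi$. The total time derivative of $(\pi\Phi)(k(t),\xi)$ at $t_1$ must be nonpositive. By (5) and (9), however, it is at least
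$$\frac{\pi(k)\,\delta\,|e||r|}{k}-C_1\nu|\dot k|=\frac{\pi(k)\,\delta\,|e||r|}{2k}>0.$$

The barrier cannot reach $0$ at a time before $t_{\max}$. If it did, continuity would give $\Phi(0,\xi)=-\xi\cdot r\ge0$ for every $\xi$, and so $r=0$. Hence
$$J(t)\le\frac{2C_1}{\delta}\int_0^{\kappa_0}\frac{\kappa\,d\kappa}{\pi(\kappa)}\le C\log\frac1{1-\kappa_0}.\qquad\square$$

### A.4 The relative error bounds the size

Consider the scalar polynomial
$$Q(\kappa)=\|\tilde P\|_F^2+\tilde R^2-2|\tilde Y|^2.$$
When we differentiate it using (8), all terms containing $Y$ cancel:
$$\dot Q=\frac{4\pi(\kappa)}\kappa\,e^\top(\tilde P+\tilde R\,\mathbb I)\,r.$$
By (9),
$$|\dot Q|\le C\nu\,|e||r|=C\nu^2\dot J\qquad\text{on }[0,1]. \tag{11}$$
Although $Q$ is an indefinite quadratic form in the coefficients, it controls all of them:
$$\nu^2\le C\max_{\kappa\in[0,1]}|Q(\kappa)|. \tag{12}$$

*Proof of (12).* Both $Q$ and $\nu^2$ depend linearly on two Gram matrices. One is formed from the coefficients of the odd polynomial $(\tilde P,\tilde R)$, the other from those of the even polynomial $\tilde Y$. Moreover, $\nu^2$ is the sum of their traces.

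Pairs of positive semidefinite matrices of these sizes, with total trace one, form a compact set that depends only on $n$. It suffices to show that $Q\not\equiv0$ on this set.

Any such pair comes from an odd and an even vector-valued polynomial, not both zero. The squared norm of a nonzero odd polynomial vanishes at $\kappa=0$ to an order congruent to $2$ modulo $4$. For a nonzero even polynomial, the order is divisible by $4$. The two squared norms therefore cannot cancel identically. $\square$

### A.5 Proof of Theorem 1

Integrating (11) and using (12) gives
$$\nu(t)^2\le C\Lambda^2+C\int_0^t\nu^2\dot J\,dt'.$$
Grönwall's inequality and (10) yield, for a constant $p_0$,
$$\nu(t)\le C\Lambda\exp(CJ(t))\le C\Lambda(2\Lambda/g)^{p_0}.$$
Thus $r$ and $e$ are bounded. Given $e(t)$, the system (2) is linear in the weights, so $t_{\max}=\infty$. Furthermore,
$$\int_0^\infty|r|^2\,dt\le\mu\int_0^\infty|e||r|\,dt\le\mu\,\sup_t\nu\;\sup_tJ.$$
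This proves the stated bound with $p=p_0+1$.

Next, $\dot r=-\Theta e$, where
$$\Theta=\sum_i\big(c_ia_i^2\,\mathbb I+d_iu_iu_i^\top\big)$$
is the value of $(\tilde P+\tilde R\,\mathbb I)/\kappa$ at $\kappa=0$. It is bounded by (9). So $r$ is Lipschitz and square integrable, and hence tends to zero.

Finally, the functions $\kappa/(1-\kappa^2\ell)$ are linearly independent. For each speed $\ell$, the sums $\sum_{\lambda_i=\ell}c_ia_i^2$ and $\sum_{\lambda_i=\ell}d_i|u_i|^2$ are therefore bounded by $C\nu$. Under the last hypothesis of the theorem, their terms have a common sign when $\ell>0$. A rotating neuron conserves $|c_i|a_i^2+|d_i||u_i|^2$. All weights are thus bounded. $\square$

## B Failure when the fastest neurons do not descend

*Proof of Theorem 2.* Rescale time so that $\|\Sigma\|=1$. Multiply $u_i$ by $|d_i/c_i|^{1/4}$ and divide $a_i$ by the same factor. This preserves $w$ and makes $|c_i|=|d_i|=\omega_i:=\sqrt{|\lambda_i|}$.

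Put $m_i=\frac12(|u_i|^2+a_i^2)$, so that $|a_iu_i|\le m_i$. Then $\dot m_i=\pm2\omega_i\,a_iu_i\cdot e$ for descending and ascending neurons respectively, and $\dot m_i=0$ for rotating ones.

If the fastest neurons rotate, all neurons do. Then $|w|\le\sum_im_i(0)$, which proves part 2.

**Notation for part 1.** Let $\omega$ be the common value of $\omega_i$ on $F$. Split $F$ into its descending part $F_+$ and its ascending part $F_-\neq\emptyset$. Put $w_\pm=\sum_{F_\pm}a_iu_i$ and $w_F=w_++w_-$.

Collect the weights of $F_-$ into a matrix $U$ and a vector $a$. The matrix $H=UU^\top-aa^\top$ is conserved, and so is $b=\|H\|+\frac12|\operatorname{Tr}H|$. We have $|w_-|^2=|a|^4+a^\top Ha$ and $\sum_{F_-}m_i=|a|^2+\frac12\operatorname{Tr}H$. Consequently
$$|w_-|\ge\sum_{F_-}m_i-b,\qquad|a|^2\le\sum_{F_-}m_i+b.$$

Let $\Pi$ project onto the orthogonal complement of the top eigenspace of $\Sigma$. Choose $\delta\in(0,1)$ such that $\Sigma\Pi\preceq(1-\delta)\Pi$, and such that $\omega_i\le(1-\delta)\omega$ for every nonrotating $i\notin F$. Define
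$$X=\sum_{F_-}m_i-\sum_{F_+}m_i,\qquad m=\sum_Fm_i,\qquad B=\sum_F|\Pi u_i|^2,\qquad Z=|s|+b+\sum_{i\notin F}m_i.$$
Then
$$X-Z\le|w_F|\le m,\qquad|e+\Sigma w_F|\le Z,\qquad|\Pi(w_+\pm w_-)|^2\le2mB,\qquad|\Pi w_-|^2\le(m+Z)B.$$

**Differential inequalities.** We have $\dot X=-2\omega\,w_F\cdot e$ and $\dot B=2\omega\,\Pi(w_+-w_-)\cdot e$. The bounds above give
$$\dot X\ge2\omega\big(|w_F|^2-2mB-|w_F|Z\big),\qquad\dot B\le2\omega\big((1-\delta)(m+Z)B+\sqrt{2mB}\,Z\big),$$
$$\dot m\le2\omega(|w_F|+Z)\,m,\qquad\dot Z\le2\omega(1-\delta)(|w_F|+Z)\,Z.$$

Suppose that $X>0$, and that the nonnegative ratios
$$y_1=m/X-1,\qquad y_2=B/X,\qquad y_3=Z/X$$
are all at most a small number $\eta$. Let a prime denote $(2\omega|w_F|)^{-1}d/dt$. Then $X'/X\ge1-C(y_2+y_3)$ and $m'/m\le1+Cy_3$, for an absolute constant $C$. If $\eta$ is small in terms of $\delta$, it follows that
$$y_1'\le C(y_2+y_3),\qquad y_2'\le-\tfrac\delta2y_2+Cy_3,\qquad y_3'\le-\tfrac\delta2y_3,\qquad\dot X\ge\omega X^2.$$

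**An invariant open set.** Choose $L_2\ge1$ large, and then $L_3\ge1$ large. The function $V=y_1+L_2y_2+L_3y_3$ is then nonincreasing in this region. So the open set $\{X>0,\ V<\eta\}$ is forward invariant, and $\dot X\ge\omega X^2$ forces blow-up in finite time.

This set is nonempty. Give one neuron in $F_-$ a large readout $a_i$ and input weights $u_i=a_i\xi$, where $\xi$ is a top unit eigenvector of $\Sigma$. Set all other weights to zero. Then $y_1=y_2=0$ and $y_3=|s|/a_i^2$. $\square$

Corollary 3 follows from Theorems 1 and 2, because $g>0$ almost everywhere when $|F|\ge M$.

## C Nonlinear networks and vector outputs

Any positive definite solution of (6) satisfies
$$\kappa\,\frac d{dt}\log\det\mathcal G=2\operatorname{Tr}A+2\operatorname{Tr}(A\mathcal G^{-1}A). \tag{13}$$
The last term is nonnegative, so the determinant cannot reach zero while the solution exists. Positive definiteness is therefore preserved.

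### C.1 Excitatory-inhibitory networks

Equation (6) follows from (1) and the identity
$$\sum_i\frac{\kappa\omega_i}{1-\kappa\omega_i}\,\sigma_iz_iz_i^\top=\mathcal G+A.$$
For any $\beta$ we also have
$$\dot A=-A\Theta-\Theta A,\qquad\Theta=\sum_i\sigma_i\omega_iz_iz_i^\top=\beta(S-A)+\sum_i\sigma_i(\omega_i-\beta)z_iz_i^\top. \tag{14}$$

*Proof of Theorem 5, part 1.* Choose $\beta>0$ above all inhibitory rates and below all excitatory rates. Then $\sigma_i(\omega_i-\beta)>0$ for every $i$.

By the spanning hypothesis, $\mathcal G(\kappa)\succ0$ initially for all $\kappa$ slightly below $1/\max_i\omega_i$. This persists for all time. Fix such a $\kappa$, and write $\mathcal G'=\partial_\kappa\mathcal G$. Differentiating (13) in $\kappa$ shows that
$$\Psi=\log\det\mathcal G+\kappa\operatorname{Tr}(\mathcal G^{-1}\mathcal G')\qquad\text{satisfies}\qquad\dot\Psi=-2\operatorname{Tr}(A\mathcal G^{-1}\mathcal G'\mathcal G^{-1}A).$$
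A direct calculation gives
$$(1-\kappa\beta)\,\mathcal G'=\beta\mathcal G+\beta S+\sum_i\frac{\sigma_i(\omega_i-\beta)}{(1-\kappa\omega_i)^2}\,z_iz_i^\top.$$
Hence $\kappa\mathcal G'\succeq\eta\,(\mathbb I+\sum_iz_iz_i^\top)$ for a constant $\eta>0$, and $\Psi$ is nonincreasing. If $n_j$ are the eigenvalues of $\mathcal G$, then
$$\Psi(0)\ge\Psi(t)\ge\sum_j\Big(\log n_j+\frac\eta{n_j}\Big)+\eta\sum_iz_i^\top\mathcal G^{-1}z_i.$$

The function $\log n+\eta/n$ is bounded below and tends to $+\infty$ at both ends of $(0,\infty)$. The $n_j$ thus stay in a compact subinterval, and the $z_i$ are bounded. The solution is global, and $\dot\Psi\le-\|A\|_F^2/C$. Since $\Psi$ is bounded below and $\dot A$ is bounded, $A\to0$.

By (14), $\Theta\succeq\beta(S-A)\succeq\frac\beta2\lambda_{\min}(S)\,\mathbb I$ for large $t$. Therefore $\frac d{dt}\|A\|_F^2=-4\operatorname{Tr}(A\Theta A)$ gives exponential decay. Each $\dot z_i$ is then integrable. $\square$

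*Proof of part 2.* Now (14) gives $\Theta\preceq\beta(S-A)$. The top eigenvalue $\ell$ of $A$ is locally Lipschitz in time. Let $\xi$ be a corresponding unit eigenvector. While $\ell>0$, we have almost everywhere
$$\dot\ell=-2\ell\,\xi^\top\Theta\xi\ge2\beta\,\ell\,(\ell-\|S\|).$$
This forces blow-up if $\ell(0)>\|S\|$. $\square$

### C.2 Vector outputs

*Proof of Proposition 6.* Rescale time so that the top speed is $1$, and set
$$\mathcal G=\sum_i\frac1{1-\kappa^2\lambda_i}\begin{pmatrix}\kappa d_i\,u_iu_i^\top&u_iv_i^\top\\ v_iu_i^\top&\kappa c_i\,v_iv_i^\top\end{pmatrix}-\begin{pmatrix}0&S^\top\\S&0\end{pmatrix},\qquad A=\begin{pmatrix}0&E^\top\\E&0\end{pmatrix}.$$
Write $P$ and $R$ for the diagonal blocks of $\mathcal G$, and $Y$ for its lower left block. As in (8),
$$\kappa\dot Y=RE+EP,\qquad\kappa\dot P=E^\top(Y+E)+(Y+E)^\top E,\qquad\kappa\dot R=E(Y+E)^\top+(Y+E)E^\top.$$
This is equation (6).

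As $\kappa\uparrow1$, the matrix $(1-\kappa^2)\mathcal G$ tends to $\sum_{i\in F}\zeta_i\zeta_i^\top$, where $\zeta_i=(\sqrt{d_i}u_i,\sqrt{c_i}v_i)$. This limit is positive definite at time $0$, so we can fix $\kappa<1$ with $\mathcal G\succ0$.

If the weights are bounded, then $\mathcal G\preceq C\,\mathbb I$. Since $\operatorname{Tr}A=0$, (13) gives $\frac d{dt}\log\det\mathcal G\ge\|E\|_F^2/C$. The determinant is bounded above, so $E$ is square integrable. It is also Lipschitz, and hence tends to zero. $\square$

## D Faster convergence from one flipped synapse

*Proof of Proposition 7.* Put $h=\lambda_{\min}(U_0U_0^\top)$.

**Gradient flow.** The matrix $UU^\top-aa^\top$ is conserved. Hence $|w|^2\ge\rho^2(h-|a_0|^2)|a|^2$, and $|a|=O(1/\rho)$ whenever $|r|\le\varepsilon$.

Choose a unit vector $\xi$ with $U_0\xi=0$ and $s\cdot\xi=s_\perp$. Then
$$\frac d{dt}|U\xi|^2=2(w\cdot\xi)(s_\perp-w\cdot\xi)\le s_\perp^2/2.$$
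If $|r(t)|\le\varepsilon$, it follows that
$$s_\perp/2\le w\cdot\xi\le|a|\,|U\xi|\le|a|\,s_\perp\sqrt{t/2}.$$
Thus $t\ge1/(2|a|^2)=\Omega(\rho^2)$.

**Curl descent with zero teacher.** Start from $(U_0,a_0)$ with $s=0$, and let $D=\operatorname{diag}(d_i)$. Put $q=-a^\top Da$ and $\Delta(t)=2\int_0^t|w|^2dt'$. Then
$$\frac d{dt}U^\top U=-2ww^\top,\qquad q(t)=q(0)+\Delta(t).$$
So $U$ is bounded and $\Delta(\infty)<\infty$. Each $d_i|u_i|^2-a_i^2$ is conserved, so $a$ is bounded too, and $w\to0$. By Weyl's inequality, $\lambda_{\min}(UU^\top)\ge h-\Delta$.

Suppose first that $\Delta(\infty)<h$. Then $|w|^2\ge|a|^2/C$, so $a\to0$ and $q\uparrow0$. Moreover $\dot q\ge2|q|/C$. Thus $\int_t^\infty|w|^2dt'=-q/2$ decays exponentially, and $|w|$ is integrable. The weights converge to a point $(U_\infty,0)$ with $U_\infty U_\infty^\top\succ0$. The Jacobian there has the block $-DU_\infty U_\infty^\top$, which has a positive eigenvalue by Sylvester's law of inertia.

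We apply the center-stable manifold theorem (Shub, 1987, Theorem III.7). It gives each such equilibrium a neighborhood in which all points whose forward orbits never leave lie on a submanifold of positive codimension. Countably many of these neighborhoods cover the equilibria, and preimages of null sets under the flow are null. As in Lee et al. (2019), this case occurs only for a null set of initializations.

For almost every initialization, therefore, $\Delta(\infty)\ge h$. Then $\liminf a_1^2\ge q(0)+h$. Since $a_1^2+|u_1|^2$ is conserved, (7) gives
$$\liminf_{t\to\infty}\,(a_1^2-|u_1|^2)\ge2h-2|a_0|^2-|u_{0,1}|^2>0.$$
Recall that $\dot r=-\Theta r$, where $\Theta=|a|^2\mathbb I+U^\top DU\succeq(a_1^2-|u_1|^2)\mathbb I$. The residual thus eventually decays exponentially, and the weights converge to a point at which $\Theta\succ0$.

**Restoring the teacher.** Write $\theta$ for the weights. The solution of interest is $\rho\,\tilde\theta(\rho^2t)$, where $\tilde\theta$ starts from $(U_0,a_0)$ and has teacher $s/\rho^2$.

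Choose a ball around the limit point just found in which $\Theta\succeq\eta\mathbb I$, for some $\eta>0$. In this ball the residual $\tilde r$ decays at rate at least $\eta$, and the weights move at speed at most $C|\tilde r|$. Any solution that comes near the center with a small enough residual therefore stays in the ball.

By continuous dependence on the teacher, $\tilde\theta$ does so by a fixed time, for all large $\rho$. Hence $|r(t)|\le C\rho^2\exp(-\eta\rho^2t)$, which gives $T_{\rm curl}=O(\rho^{-2}\log\rho)$. $\square$
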